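\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{The exact cost of loss imbalance with component gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A training objective is often a weighted sum of losses that differ widely in
scale and have no common minimizer, so that rebalancing them changes the
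solution. We determine the cost of minimizing the prescribed sum when the
component gradients are available separately. The components are convex, and
their unweighted partial sums have condition number at most \(\kappa\) on
unknown subspaces. The weights \(w_1\geq\dots\geq w_m\) enter through the index
\(\Lambda=\sum_j\log\min\{w_j/w_{j+1},\kappa\}\), which never exceeds
\((m-1)\log\kappa\). For large \(\kappa\) and every weight vector, the number of
rounds of gradient evaluations that a deterministic method needs to reach
relative error \(\eps\leq1/\kappa\) is
\[
 \Theta\Bigl(\sqrt{\kappa\min\{\kappa,w_1/w_m\}}\,
 \bigl(\Lambda+\log(1/\eps)\bigr)\Bigr),
\]
with absolute constants. The upper bound comes from a layered momentum method
that uses at most \(m\) gradients per round. Its cost is bounded uniformly in
the weights, including the lexicographic limit. A deterministic method that
sees only the summed gradient needs
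\(\Omega(\sqrt\kappa\,e^{\Lambda/2}\log(1/\eps))\) rounds. For well separated
weights, keeping the components apart therefore lowers the cost from at least
\(\kappa^{m/2}\) to \(m\kappa\), up to logarithms.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Penalty formulations, regularized regression, and physics-informed neural
networks \cite{raissi} lead to objectives of the form
\begin{equation}
 F(\theta)=\sum_{i=1}^m w_iE_i(\theta),\qquad w_1\geq\dots\geq w_m>0.
 \label{eq:F}
\end{equation}
Here the \(E_i\) are normalized and the weights carry their scales. The ratio
\(W=w_1/w_m\) may be very large, and the usual bound for accelerated gradient
descent grows like \(\sqrt W\). Loss balancing replaces the weights by more
convenient ones \cite{wang1,wang2}. This is harmless when the components share
a minimizer, as in a consistent linear system, where nearly optimal weights can
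be computed \cite{jlmsst}. When the components conflict, their gradients cancel
at the solution without vanishing, and new weights give a different solution.

The pullback-corrected scalar auxiliary variable (PB--SAV) optimizer of Zhang,
Zhang, and Lin \cite{zzl}, which builds on \cite{zs}, leaves the weights alone.
It forms a curvature correction from the separate component gradients, on the
premise that summation discards useful information. Their experiments support
the premise, and their analysis shows that the correction can enlarge the
interval of stable step sizes. It does not say how much the discarded
information is worth. In particular, can component gradients make the cost of
minimizing \eqref{eq:F} independent of the imbalance?

Several neighboring questions have been answered. Kelner, Marsden, Sharan,
Sidford, Valiant, and Yuan \cite{kelner} consider components that act on
mutually orthogonal subspaces and hence cannot conflict. With the summed
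gradient, the complexity is the product of the square roots of the \(m\)
condition numbers, up to logarithmic factors that depend on \(W\). Gradient
sliding \cite{lan} saves evaluations of a light component, but its bound for
the heavy one still grows like \(\sqrt W\). Minimization under explicit affine
constraints is a two-level limit of \eqref{eq:F}. Its optimal complexity was
found by Salim, Condat, Kovalev, and Richt\'arik \cite{salim}, using the lower
bound of Scaman et al.\ \cite{scaman}. For linear least squares, the solution
is bounded uniformly in the weights \cite{stewart}. This fact underlies layered
least squares \cite{vy} and the iterative method of Bobrovnikova and Vavasis
\cite{bv}, whose attainable accuracy does not depend on the weights.

We determine the complexity for any number of conflicting, possibly
nonquadratic components and for every weight vector. It is expressed through a
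condition number \(\kappa\) of the unweighted problem and an index
\(\Lambda\leq\min\{\log W,(m-1)\log\kappa\}\). There are three main results.
\begin{itemize}
\item \textbf{A cost bounded uniformly in the weights.}
Algorithm~\ref{alg} reaches relative error \(\eps\) in
\(O(\kappa(\Lambda+\log(\kappa/\eps)))\) rounds of at most \(m\) gradients each
(Theorem~\ref{thm:upper}). The error is the Euclidean distance to the minimizer
of \eqref{eq:F}, so the lightest component is resolved as well as the heaviest.
No factor \(\log W\) remains.

\item \textbf{Optimality for every weight vector.}
Theorem~\ref{thm:lower} matches this bound up to an absolute constant whenever
\(W\geq\kappa\). For \(W<\kappa\) it shows that Nesterov's method on the summed
gradient is already optimal.

\item \textbf{An exponential loss from summation.}
With the summed gradient alone, the same class requires
\(\Omega(\sqrt\kappa\,e^{\Lambda/2}\log(1/\eps))\) rounds
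(Theorem~\ref{thm:sum}). The index that enters additively with components
enters exponentially without them.
\end{itemize}

Section~\ref{sec:prelim} defines the problem class. The method is developed in
Section~\ref{sec:method} and the lower bounds in Section~\ref{sec:lower},
followed by conclusions in Section~\ref{sec:conclusion}. The two main proofs
are deferred to \ref{app:upper} and \ref{app:lower}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The problem class and the imbalance index}

Write \(G_j=E_1+\dots+E_j\) for the unweighted partial sums, and \(\Pi_V\) for
the orthogonal projector onto a subspace \(V\). Fix \(\mu,L>0\) with
\(\kappa=L/\mu\geq4\).

\begin{assumption}
\label{ass}
Each \(E_i\in C^2(\R^d)\) is convex and bounded below. There are subspaces
\(V_1,\dots,V_m\), with \(V_m=\R^d\), such that
\begin{equation}
 \mu\Pi_{V_j}\preceq\nabla^2G_j(\theta)\preceq L\Pi_{V_j}
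 \qquad\text{for all \(j\) and \(\theta\).}
 \label{eq:prefix}
\end{equation}
\end{assumption}

Convexity forces \(V_1\subseteq\dots\subseteq V_m\), and we put \(V_0=\{0\}\).
Along \(V_i^\perp\) the function \(E_i\) is affine and bounded below, hence
constant. Thus
\begin{equation}
 \nabla E_i(\theta)\in V_i,\qquad
 E_i(\theta+v)=E_i(\theta)\quad(v\in V_i^\perp).
 \label{eq:invariance}
\end{equation}
The objective is strongly convex, and \(\theta_*\) denotes its minimizer.

The assumption holds whenever \(E_i(\theta)=\psi_i(A_i\theta)\), with
\(I\preceq\nabla^2\psi_i\preceq cI\) and a stacked matrix
\(A=(A_1;\dots;A_m)\) of full column rank. One can take \(L=c\norm A^2\) and let
\(\sqrt\mu\) be any positive lower bound on the nonzero singular values of the
matrices \((A_1;\dots;A_j)\). This covers every weighted linear least-squares
problem with a unique solution. The class of \cite{kelner} is the special case
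of mutually orthogonal row spaces.

All methods start from the origin, and \(R\) is a number with
\begin{equation}
 \norm{\theta_*}\leq R,\qquad \norm{\nabla G_j(0)}\leq LR\quad(1\leq j\leq m).
 \label{eq:R}
\end{equation}
The second condition bounds the forces with which the components oppose each
other. The \emph{imbalance index} is
\begin{equation}
 \Lambda=\sum_{j=1}^{m-1}\log\min\Bigl\{\frac{w_j}{w_{j+1}},\kappa\Bigr\}.
\end{equation}
A gap between consecutive weights stops contributing once it reaches
\(\kappa\).

\subsection{Oracles and rounds}

A method knows \(w,\mu,L,R\), but not the subspaces. Fix any integer
\(B\geq m\). In one \emph{round}, the method chooses at most \(B\) points as a
function of the earlier answers. The \emph{component oracle} returns all
\(E_i\) and \(\nabla E_i\) at these points. The \emph{summed oracle} returns only
\(F\) and \(\nabla F\).

Let \(N_{\rm comp}(\eps)\) and \(N_{\rm sum}(\eps)\) be the least numbers of rounds
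in which a deterministic method, using the respective oracle, can guarantee an
output within distance \(\eps\) of \(\theta_*\). The guarantee must hold in every
dimension and for every instance satisfying Assumption~\ref{ass} and
\eqref{eq:R}. None of our bounds depends on \(B\).

\subsection{The pullback correction under imbalance}

A low-rank correction does not by itself remove the imbalance. With Euclidean
mobility, the PB--SAV update is linearly stable at \(\theta_*\) exactly when
\[
 c_*\nabla^2F(\theta_*)\prec2B_*+\frac{2(1+\beta)}{\eta}I.
\]
Here \(\eta\) is the step size, \(\beta<1\) the momentum parameter, \(c_*\) the
scalar tracking ratio, and \(B_*\) the correction, which has rank at most
\(m-1\) \cite{zzl}. If \(\dim V_1\geq m\), testing the inequality on
\(V_1\cap\ker B_*\) gives \(\eta c_*<4/(\mu w_1)\). The heaviest component
therefore still sets the step size. We use the components to build the
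mobility instead.

\section{A layered momentum method}
\label{sec:method}

\subsection{A mobility determined by the components}

\begin{proposition}
\label{prop:mobility}
Let \(D=\sum_jw_j(\Pi_{V_j}-\Pi_{V_{j-1}})\). Then
\(\mu D\preceq\nabla^2F(\theta)\preceq LD\) for every \(\theta\).
\end{proposition}

\begin{proof}
With \(w_{m+1}=0\), summation by parts gives \(F=\sum_j(w_j-w_{j+1})G_j\) and
\(D=\sum_j(w_j-w_{j+1})\Pi_{V_j}\). The coefficients are nonnegative, so
\eqref{eq:prefix} applies term by term.
\end{proof}

The mobility \(D^{-1}\) would reduce the condition number to \(\kappa\). Using it
raises three difficulties. The projectors are known only approximately, and
their errors are multiplied by \(W\) in \(D^{-1}\nabla F\). Convergence in the
norm of \(D\) controls the Euclidean error only up to a factor \(\sqrt W\).
Finally, conflicting gradients do not tend to zero, so projecting them afresh
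with fixed relative accuracy leaves a bias. The method below avoids all three.

\subsection{Layers and inexact projections}

We first merge comparable weights. Let \(\omega_k\) be the largest weight not yet
assigned, and let the layer \(I_k\) contain all unassigned \(i\) with
\(w_i>\omega_k/4\). This gives layers \(k=1,\dots,\ell\). Define
\[
 f_k=\sum_{i\in I_k}\frac{w_i}{L\omega_k}E_i,\qquad
 \Phi_k=f_1+\dots+f_k,\qquad
 \rho_k=\frac{\omega_{k+1}}{\omega_k}\leq\frac14,
\]
and put \(U_k=V_{\max I_k}\), \(U_0=\{0\}\), and \(\nu=1/(4\kappa)\). Then
\(F=L\sum_k\omega_kf_k\), and
\begin{equation}
\begin{gathered}
 \nu\Pi_{U_k}\preceq\nabla^2\Phi_k\preceq\Pi_{U_k},\qquad
 \norm{\nabla f_k(0)}\leq2R,\\
 \sum_{k<\ell}\log\min\{\rho_k^{-1},\kappa\}\leq\Lambda.
\end{gathered}
\label{eq:layers}
\end{equation}
The gradient bound follows from \eqref{eq:R} by summation by parts. The last
inequality uses the subadditivity of \(t\mapsto\min\{t,\log\kappa\}\), and it
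implies \(\ell\leq\min\{m,1+\Lambda/\log4\}\).

For \(k\geq1\), let \(\mathcal P_k(v)\) be the result of
\(\lceil40\sqrt\kappa\rceil\) steps of Nesterov's method for convex functions,
with unit step size and starting point \(v\), applied to
\[
 \varphi_k(u)=\Phi_k(u)-\nabla\Phi_k(0)^\T u.
\]
Let \(\mathcal P_0\) be the identity. In general \(\mathcal P_k\) is nonlinear.

\begin{proposition}
\label{prop:projection}
For every \(v\),
\[
 \mathcal P_k(v)-v\in U_k,\qquad
 \norm{\Pi_{U_k}\mathcal P_k(v)}\leq\tfrac1{10}\norm{\Pi_{U_k}v}.
\]
\end{proposition}

\begin{proof}
The gradients of \(\varphi_k\) lie in \(U_k\), which gives the first claim. Its
set of minimizers is \(U_k^\perp\). On a convex function with \(1\)-Lipschitz
gradient, \(t\) steps leave an objective gap of at most \(2/(t+1)^2\) times the
squared initial distance to a minimizer \cite[Theorem~4.4]{bt}. Hence
\[
 \frac\nu2\norm{\Pi_{U_k}\mathcal P_k(v)}^2
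 \leq\frac{2}{1600\kappa}\norm{\Pi_{U_k}v}^2.\qedhere
\]
\end{proof}

\subsection{The update and its cost}

The parameter is stored as a sum of blocks \(\xi_1+\dots+\xi_\ell\), and block
\(k\) is kept close to \(U_{k-1}^\perp\). Layer \(k\) is evaluated at the sum of
the first \(k\) blocks only, so it never sees the projection error of a lighter
block. Block \(k\) is driven by layers \(k,\dots,\ell\) only, so no large weight
ratio is formed. A stored multiplier \(\lambda_k\) absorbs the persistent
conflict with the heavier layers.

\begin{algorithm}[ht]
\caption{Layered momentum with inexact projections.}
\label{alg}
\begin{algorithmic}[1]
\State Set \(\eta=1/100\), \(\sigma=1/(40\sqrt\kappa)\), and
 \(\beta=(1-\sigma)/(1+\sigma)\).
\State Set \(\xi_k^{-1}=\xi_k^0=\lambda_k^0=0\) for all \(k\).
\For{\(n=0,\dots,N-1\)}
 \State Set \(y_k^n=\xi_1^n+\dots+\xi_k^n\) and evaluate
  \(\nabla f_k(y_k^n)\) for all \(k\).
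 \State Set \(h_\ell^n=\nabla f_\ell(y_\ell^n)\) and
  \(h_k^n=\nabla f_k(y_k^n)+\rho_kh_{k+1}^n\) for \(k<\ell\).
 \For{all \(k\) in parallel, with \(h_k^{-1}=h_k^0\),}
  \State \(v_k^n=\xi_k^n+\beta(\xi_k^n-\xi_k^{n-1})
   -\eta\bigl(h_k^n+\beta(h_k^n-h_k^{n-1})\bigr)-\lambda_k^n\)
  \State \(\xi_k^{n+1}=\mathcal P_{k-1}(v_k^n)\),\quad
   \(\lambda_k^{n+1}=\lambda_k^n+v_k^n-\xi_k^{n+1}\)
 \EndFor
\EndFor
\Ensure \(\theta^N=\xi_1^N+\dots+\xi_\ell^N\)
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration takes \(1+\lceil40\sqrt\kappa\rceil\) rounds. Each round evaluates
at most \(\ell\) gradients of linear combinations of the components, that is,
\(\ell\) backward passes. Storage is \(O(\ell d)\). Since
\(\ell\leq1+\log_4W\), a large number of components does not require one
gradient each.
\end{remark}

The splitting over nested subspaces resembles additive multilevel
preconditioning \cite{bpx}. Pairing a multiplier with a projection of constant
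accuracy is an idea from constrained and decentralized optimization
\cite{salim,kovalev}, where the projections are linear maps.

\subsection{Convergence}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass} and \eqref{eq:R}, Algorithm~\ref{alg} satisfies
\begin{equation}
 \norm{\theta^N-\theta_*}
 \leq250\,\kappa^{3/4}R\,\exp\Bigl(10\Lambda-\frac{N}{80\sqrt\kappa}\Bigr)
 \label{eq:rate}
\end{equation}
for every \(N\geq1\). It therefore reaches error \(\eps\leq R\) in
\(O(\kappa(\Lambda+\log(\kappa R/\eps)))\) rounds. For all weights this is
\(O(\kappa(m\log\kappa+\log(R/\eps)))\).
\end{theorem}

The proof is in \ref{app:upper}. It subtracts from each layer its tangent plane
at \(\theta_*\), which removes the conflict, and then shortens every gap between
layer weights to at most \(\kappa^{19}\). The algorithm turns out to be a small
perturbation of an accelerated iteration for this auxiliary problem, whose
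imbalance is at most \(e^{19\Lambda}\).

\begin{remark}
Give each component its own layer and set every \(\rho_k=0\). The algorithm then
solves the lexicographic problem: minimize \(E_1\), then \(E_2\) among the
minimizers, and so on. The proof uses the optimality of \(\theta_*\) only through
the inclusion in \eqref{eq:hstar}, which becomes the lexicographic condition
\(\nabla E_k(\theta_*)\in V_{k-1}\). Thus \eqref{eq:rate} holds with
\(\Lambda=(m-1)\log\kappa\).
\end{remark}

\begin{remark}
Suppose that only the products \(w_iE_i\) are observed, and that
Assumption~\ref{ass} holds for every ordering of the components. If \(v\) is a
nonzero gradient of \(w_iE_i\), then
\(\hat w_i=w_i\norm{\nabla E_i(v)-\nabla E_i(0)}/\norm v\) is observable and lies
in \([\mu w_i,Lw_i]\). The components \(w_iE_i/\hat w_i\) satisfy the assumption
with constants \(1/\kappa\) and \(\kappa\). Unknown scales can therefore be
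handled with \(\kappa^2\) in place of \(\kappa\).
\end{remark}

\subsection{Nonlinear residuals}

For nonconvex least squares, Algorithm~\ref{alg} can compute the Gauss--Newton
steps. Gauss--Newton methods that tolerate large weights were developed with
direct linear algebra in \cite{gsw}. The following version is matrix-free.

\begin{corollary}
\label{cor:gn}
Let \(r_i:\R^d\to\R^{k_i}\) be \(C^2\) near \(\bar\theta\), with
\(r_i(\bar\theta)=0\). Suppose that the Jacobian of \((r_1,\dots,r_j)\) has
constant rank near \(\bar\theta\) for each \(j\), and rank \(d\) for \(j=m\). There
are a closed ball \(\mathcal B\) about \(\bar\theta\) and constants \(\delta,C>0\),
all independent of the ordered weights, with the following property. For
\(\norm b\leq\delta\), the function \(\frac12\sum_iw_i\norm{r_i-b_i}^2\) has exactly
one stationary point in \(\mathcal B\). From any start in \(\mathcal B\), it can be
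computed to accuracy \(\eps\leq1/2\) with \(C\log^2(1/\eps)\) products with the
Jacobians and their transposes.
\end{corollary}

\begin{proof}
Write \(J_i=Dr_i\) and \(J=(J_1;\dots;J_m)\). Near \(\bar\theta\), the linearized
components satisfy Assumption~\ref{ass} with common constants, and the
projectors \(Q_j=\Pi_{V_j}-\Pi_{V_{j-1}}\) are \(C^1\) in \(\theta\). The matrix
\(Y=D^{-1}[w_1J_1^\T\ \cdots\ w_mJ_m^\T]\) has \(i\)th block
\(\sum_{j\leq i}(w_i/w_j)Q_jJ_i^\T\), so it is bounded in \(C^1\) uniformly in
\(w\). Proposition~\ref{prop:mobility} gives \(\det(YJ)\geq\mu^d\). By Cramer's
rule, \(Z=(YJ)^{-1}Y\) is also uniformly bounded in \(C^1\).

The stationary points are the fixed points of the Gauss--Newton map
\(T(\theta)=\theta-Z(\theta)(r(\theta)-b)\). Since \(ZJ=I\),
\[
 \norm{DT(\theta)}=O(\norm{\theta-\bar\theta}+\norm b),\qquad
 \norm{T(\bar\theta)-\bar\theta}=O(\norm b),
\]
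uniformly in \(w\). Choose the radius \(\varrho\) of \(\mathcal B\), and then
\(\delta\), so that \(T\) is \(\frac14\)-Lipschitz and maps \(\mathcal B\) into the
concentric ball of radius \(\varrho/2\). Then \(O(\log(1/\eps))\) steps, each
computed to accuracy \(\min\{\eps,\varrho\}/2\), suffice. By
Theorem~\ref{thm:upper}, each costs \(O(\log(1/\eps))\) products uniformly in
\(w\).
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Both bounds use the resisting oracle of Nemirovski and Yudin \cite{ny}, in the
following form.

\begin{proposition}
\label{prop:hiding}
Let \(q_1,q_2,\dots\) be finitely many quadratics on \(\R^p\), with tridiagonal
Hessians and linear terms that involve only the first coordinate. For fixed
\(\zeta_i\geq0\) and a matrix \(O\in\R^{d\times p}\) with orthonormal columns
\(o_t\), put
\[
 q_i^O(\theta)=q_i(O^\T\theta)
 +\frac{\zeta_i}{2}\bigl(\norm\theta^2-\norm{O^\T\theta}^2\bigr).
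\]
Suppose that a deterministic method queries the values and gradients of these
functions for \(N<p\) rounds, and that \(d>p+NB\). Then, for some \(O\), its
output is orthogonal to \(o_{N+1},\dots,o_p\).
\end{proposition}

\begin{proof}
After the queries of round \(t\), choose \(o_t\) orthogonal to all queries so far
and to the earlier columns. Choose the remaining columns in the same way,
counting the output as a query. For a query \(\theta\) of round \(t\), the vector
\(O^\T\theta\) is supported on the first \(t-1\) coordinates. The answers depend
only on \(\theta\) and \(o_1,\dots,o_t\), so the choices are consistent.
\end{proof}

\subsection{Component gradients}

\begin{theorem}
\label{thm:lower}
There are absolute constants \(c,\kappa_0>0\) such that, for
\(\kappa\geq\kappa_0\), \(0<\eps\leq R/\kappa\), and every weight vector,
\[
 N_{\rm comp}(\eps)\geq
 c\sqrt{\kappa\min\{\kappa,W\}}\,\bigl(\Lambda+\log(R/\eps)\bigr).
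\]
The bound holds already for quadratic components.
\end{theorem}

The instance, constructed in \ref{app:lower}, is a resistor ladder. Two weights
produce a stretch along which the solution decays slowly, as in the two-level
bound of \cite{scaman}. A transformer then restores the amplitude and hands the
signal to lighter components. The repeated restoration produces the term
\(\Lambda\).

\begin{corollary}
\label{cor:exact}
For \(\kappa\geq\kappa_0\), \(0<\eps\leq R/\kappa\), and every weight vector,
\[
 N_{\rm comp}(\eps)=\Theta\Bigl(\sqrt{\kappa\min\{\kappa,W\}}\,
 \bigl(\Lambda+\log(R/\eps)\bigr)\Bigr),
\]
with absolute constants.
\end{corollary}

\begin{proof}
For \(W\geq\kappa\), combine Theorems~\ref{thm:upper} and \ref{thm:lower}. For
\(W<\kappa\), note that \(F\) has condition number at most \(\kappa W\). Nesterov's
method \cite{nesterov} then takes \(O(\sqrt{\kappa W}\log(\kappa R/\eps))\) steps.
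\end{proof}

\begin{remark}
The condition on the intermediate partial sums cannot be dropped. Take
\(w=(W,W,1)\) and
\begin{gather*}
 E_1=\tfrac12\textstyle\sum_t(x_{2t-1}-x_{2t})^2,\qquad
 E_3=\tfrac12\norm x^2,\\
 E_2=\tfrac12(x_1-1)^2+\tfrac12\textstyle\sum_t(x_{2t}-x_{2t+1})^2.
\end{gather*}
Each component, and the sum of all three, has condition number at most five on
its range. Yet \(F\) is Nesterov's tridiagonal example \cite{nesterov}, and
Proposition~\ref{prop:hiding} forces \(\Omega(\sqrt W)\) rounds.
\end{remark}

\subsection{The summed gradient}

For well separated weights, the next bound is of order \(\kappa^{m/2}\), and that
case is due to \cite{kelner}. A compression of the spectrum gives a version for
all weights.

\begin{theorem}
\label{thm:sum}
For every weight vector and \(0<\eps<R\),
\[
 N_{\rm sum}(\eps)\geq\tfrac14\sqrt\kappa\,e^{\Lambda/2}\log(R/\eps).
\]
\end{theorem}

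\begin{proof}
The set \(S=\bigcup_i[\mu w_i,Lw_i]\) satisfies \(\int_S ds/s=\log\bar\kappa\),
where \(\bar\kappa=\kappa e^\Lambda\). The map
\(\chi(t)=\exp\int_{S\cap(0,t]}ds/s\) takes \(S\) onto \([1,\bar\kappa]\), and
\(\chi(t)/\chi(t')\) always lies between \(1\) and \(t/t'\). If
\(P(t)=\prod_k(1-t/z_k)\) has degree at most \(N\), then
\[
 |P(t)|\geq\prod_k\Bigl|1-\frac t{|z_k|}\Bigr|
 \geq\prod_k\Bigl|1-\frac{\chi(t)}{\chi(|z_k|)}\Bigr|\qquad(t>0).
\]
Chebyshev's extremal theorem on \([1,\bar\kappa]\) now gives
\[
 \max_S|P|\geq\Bigl(\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}\Bigr)^N
 \geq e^{-4N/\sqrt{\bar\kappa}}.
\]
Let \(P_*\) minimize this maximum among real polynomials of degree at most \(N\)
with \(P(0)=1\). The optimality condition supplies finitely many distinct points
\(t_k\in S\) at which \(|P_*|\) is maximal, and probabilities \(\pi_k>0\), with
\(\sum_k\pi_kP_*(t_k)t_k^j=0\) for \(1\leq j\leq N\). Hence every such \(P\)
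satisfies \(\sum_k\pi_kP(t_k)^2\geq\max_S|P_*|^2\). In particular, there are more
than \(N\) points.

Put \(H=\operatorname{diag}(t_k)\), \(x_*=R(\sqrt{\pi_k})_k\), and
\(F(x)=\frac12(x-x_*)^\T H(x-x_*)\). Assign coordinate \(k\) to a component \(i\)
with \(t_k\in[\mu w_i,Lw_i]\). After embedding in \(\R^d\), give \(E_m\) curvature
\(\mu\) on the orthogonal complement. Then Assumption~\ref{ass} and \eqref{eq:R}
hold. In the Lanczos basis generated by \(Hx_*\), the single function \(F\) has
the form required by Proposition~\ref{prop:hiding}. The first \(N\) basis vectors
span \(Hx_*,\dots,H^Nx_*\), so the error is at least
\(\min_P\norm{P(H)x_*}\geq Re^{-4N/\sqrt{\bar\kappa}}\).
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

With component gradients, an arbitrary imbalance raises the number of rounds
per digit from \(\sqrt\kappa\) to at most order \(\kappa\), and adds a delay of
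order \(\kappa\Lambda\). Both costs are unavoidable for deterministic methods.
Components give no worst-case advantage while the weights lie within a factor
\(\kappa\) of each other. Their advantage grows exponentially with the number of
separated scales.

The results concern exact arithmetic, and the constants have not been tuned for
computation. The count of rounds is sharp, while the total number of backward
passes is determined only up to the factor \(\ell\). Lower bounds for randomized
methods remain open, as does an extension to one-sided penalties, whose flat
directions change from point to point.

\appendix
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{Proof of the convergence theorem}
\label{app:upper}

\subsection{The auxiliary problem}

Let \(K=\kappa^{19}\). Define compressed weights by \(a_\ell=1\) and
\(a_{k+1}/a_k=\max\{\rho_k,1/K\}\). By \eqref{eq:layers},
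\begin{equation}
 a_{k+1}\leq a_k/4,\qquad a_1\leq e^{19\Lambda}.
 \label{eq:a}
\end{equation}
For block vectors in \((\R^d)^\ell\), all norms, gradients, and orthogonal
complements below refer to \(\ip\xi{\xi'}=\sum_ka_k\xi_k^\T\xi_k'\). Individual
blocks keep the Euclidean norm. Set
\begin{gather*}
 \hat f_k(y)=f_k(y)-f_k(\theta_*)-\nabla f_k(\theta_*)^\T(y-\theta_*),\\
 \mathcal F(\xi)=\sum_ka_k\hat f_k(\xi_1+\dots+\xi_k).
\end{gather*}
Each \(\hat f_k\) is convex and nonnegative and has a \(1\)-Lipschitz gradient,
so \(\norm{\nabla\hat f_k}^2\leq2\hat f_k\). By \eqref{eq:invariance} it is
constant along \(U_k^\perp\). Since
\[
 \sqrt{a_k}\,\norm{\xi_1+\dots+\xi_k}
 \leq\sum_{j\leq k}2^{-(k-j)}\sqrt{a_j}\,\norm{\xi_j},
\]
Young's convolution inequality shows that the partial-sum operator has norm at
most two. Thus \(\mathcal F\) is convex with a \(4\)-Lipschitz gradient.

Write \(\Sigma\xi=\sum_k\xi_k\) and define
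\[
 \mathcal S=\prod_kU_{k-1}^\perp,\qquad
 \mathcal N=\mathcal S\cap\ker\Sigma,\qquad
 \mathcal T=\mathcal S\cap\mathcal N^\perp.
\]
Then \(\mathcal S^\perp=\prod_kU_{k-1}\). For \(\xi\in\mathcal S\), the blocks with
index greater than \(k\) lie in \(U_k^\perp\). It follows that
\(\mathcal F(\xi)=\sum_ka_k\hat f_k(\Sigma\xi)\) on \(\mathcal S\), and that
\(\mathcal F\) is invariant under translations by \(\mathcal N\) on the whole
space.

Let \(Q_k=\Pi_{U_k}-\Pi_{U_{k-1}}\). For \(\theta\in\R^d\), the block vector
\((Q_k\theta)_k\) lies in \(\mathcal S\) and sums to \(\theta\). Its projection onto
\(\mathcal T\) is the unique \(x\in\mathcal T\) with \(\Sigma x=\theta\). Hence
\begin{equation}
 \norm x^2\leq\sum_ka_k\norm{Q_k\Sigma x}^2\qquad(x\in\mathcal T).
 \label{eq:split}
\end{equation}
The argument of Proposition~\ref{prop:mobility} gives
\(\sum_ka_k\nabla^2f_k\succeq\nu\sum_ka_kQ_k\). By \eqref{eq:split},
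\(\mathcal F\) is \(\nu\)-strongly convex on \(\mathcal T\). Let
\(\xi_*\in\mathcal T\) satisfy \(\Sigma\xi_*=\theta_*\), and write
\(f(\cdot)=\mathcal F(\xi_*+\cdot)\). Then \(f\geq0\), \(f(0)=0\), and
\(f(y)\leq2\norm y^2\).

Let \(P\) be the orthogonal projector onto \(\mathcal T\), and define
\[
 x^n=P\xi^n-\xi_*,\qquad r^n=\Pi_{\mathcal S^\perp}\xi^n,\qquad
 g^n=\nabla\mathcal F(\xi^n)=\nabla f(x^n+r^n).
\]
The component of \(\xi^n\) in \(\mathcal N\) sums to zero. Since
\(\sum_k1/a_k\leq4/3\),
\begin{equation}
 \norm{\theta^n-\theta_*}^2=\norm{\Sigma(x^n+r^n)}^2
 \leq\tfrac43\bigl(\norm{x^n}^2+\norm{r^n}^2\bigr).
 \label{eq:output}
\end{equation}

\subsection{The effect of compression}

We compare
\[
 h_k^n=\sum_{i\geq k}\frac{\omega_i}{\omega_k}\nabla f_i(y_i^n)
 \qquad\text{and}\qquad
 g_k^n=\sum_{i\geq k}\frac{a_i}{a_k}\nabla\hat f_i(y_i^n).
\]
Because \(\nabla F(\theta_*)=0\),
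\begin{equation}
 h_k^*:=\sum_{i\geq k}\frac{\omega_i}{\omega_k}\nabla f_i(\theta_*)
 =-\sum_{i<k}\frac{\omega_i}{\omega_k}\nabla f_i(\theta_*)\in U_{k-1}.
 \label{eq:hstar}
\end{equation}
Thus \(h^n=h^*+g^n+e^n\), where \(h^*\in\mathcal S^\perp\) and
\[
 e_k^n=\sum_{i>k}\Bigl(\frac{\omega_i}{\omega_k}-\frac{a_i}{a_k}\Bigr)
 \nabla\hat f_i(y_i^n).
\]
A coefficient in this sum vanishes unless a gap between \(k\) and \(i\) was
shortened. In that case its modulus is at most
\(a_i/a_k\leq K^{-1}4^{-(i-k-1)}\). Therefore
\[
 \sqrt{a_k}\,\norm{e_k^n}\leq K^{-1/2}\sum_{i>k}2^{-(i-k-1)}
 \sqrt{a_i}\,\norm{\nabla\hat f_i(y_i^n)},
\]
and Young's inequality gives
\begin{equation}
 \norm{e^n}^2\leq\frac8K\mathcal F(\xi^n)
 \leq\frac{16}K\bigl(\norm{x^n}^2+\norm{r^n}^2\bigr).
 \label{eq:e}
\end{equation}

\subsection{A modified energy inequality}

Write \(\Delta b^n=b^n-b^{n-1}\) for any sequence. The update reads
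\begin{equation}
 \xi^{n+1}=\xi^n+\beta\Delta\xi^n-\eta(h^n+\beta\Delta h^n)-\lambda^{n+1},
 \label{eq:update}
\end{equation}
and \(\lambda^n\in\mathcal S^\perp\) by Proposition~\ref{prop:projection}. With
\(u^n=Ph^n=P(g^n+e^n)\), applying \(P\) gives
\[
 x^{n+1}=x^n+\beta\Delta x^n-\eta(u^n+\beta\Delta u^n).
\]
For \(n\geq1\), put
\[
 z^n=\sigma x^n+\Delta x^n+\eta u^{n-1},\qquad
 p^n=\sigma x^n+(1-\sigma)\Delta x^n\in\mathcal T.
\]
Using \((1+\sigma)\beta=1-\sigma\), we obtain
\[
 z^{n+1}+\eta u^n=(1-\sigma)z^n+\sigma^2x^n=p^n+(1-\sigma)\eta u^{n-1}.
\]
Expand \(\norm{z^{n+1}}^2\), using convexity of the squared norm on the middle
expression and the last expression for the cross term. Since \(\sigma\leq1/80\)
and \(\norm{u^n}^2\leq2\norm{u^{n-1}}^2+2\norm{\Delta u^n}^2\),
\begin{align*}
 &\tfrac12\norm{u^n}^2-(1-\sigma)\ip{u^n}{u^{n-1}}\\
 &\qquad=\tfrac{1-\sigma}2\bigl(\norm{\Delta u^n}^2-\norm{u^{n-1}}^2\bigr)
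 +\tfrac\sigma2\norm{u^n}^2
 \leq\norm{\Delta u^n}^2\leq\norm{\Delta h^n}^2.
\end{align*}
Together with \(\sigma^2=\eta\nu/4\), this yields
\begin{equation}
 \frac{\norm{z^{n+1}}^2}{2\eta}
 \leq(1-\sigma)\frac{\norm{z^n}^2}{2\eta}
 +\frac{\sigma\nu}8\norm{x^n}^2-\ip{u^n}{p^n}+\eta\norm{\Delta h^n}^2.
 \label{eq:kinetic}
\end{equation}

For the potential energy we use \(\phi^n=f(x^n+r^n)-\ip{g^n}{r^n}\), which
removes the first-order effect of the projection error. Smoothness gives
\begin{equation}
 0\leq f(x^n)\leq\phi^n+2\norm{r^n}^2.
 \label{eq:phi0}
\end{equation}
Convexity of \(f\), followed by strong convexity on \(\mathcal T\), gives
\[
 \phi^n-\tfrac12\ip{g^n}{x^n}\leq f(x^n/2)
 \leq\tfrac12f(x^n)-\tfrac\nu8\norm{x^n}^2.
\]
Combining this with \eqref{eq:phi0},
\begin{equation}
 \phi^n\leq\ip{g^n}{x^n}-\tfrac\nu4\norm{x^n}^2+2\norm{r^n}^2.
 \label{eq:phi1}
\end{equation}
A convex function with \(4\)-Lipschitz gradient satisfies
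\[
 f(y')\geq f(y)+\ip{\nabla f(y)}{y'-y}+\tfrac18\norm{\nabla f(y')-\nabla f(y)}^2
\]
\cite[Theorem~2.1.5]{nesterov}. Applied to consecutive iterates, this gives
\begin{equation}
\begin{aligned}
 \phi^n-\phi^{n-1}
 &\leq\ip{g^n}{\Delta x^n}-\ip{\Delta g^n}{r^{n-1}}-\tfrac18\norm{\Delta g^n}^2\\
 &\leq\ip{g^n}{\Delta x^n}-\tfrac1{32}\norm{\Delta h^n}^2
 +\tfrac1{16}\norm{\Delta e^n}^2+4\norm{r^{n-1}}^2.
\end{aligned}
\label{eq:phi2}
\end{equation}
The second line uses
\(|\ip{\Delta g^n}{r^{n-1}}|\leq\frac1{16}\norm{\Delta g^n}^2+4\norm{r^{n-1}}^2\)
and \(\norm{\Delta g^n}^2\geq\frac12\norm{\Delta h^n}^2-\norm{\Delta e^n}^2\).

Define \(\Hcal^n=\phi^n+\norm{z^{n+1}}^2/(2\eta)\). Add \(\sigma\) times
\eqref{eq:phi1} and \(1-\sigma\) times \eqref{eq:phi2} to \eqref{eq:kinetic}. The
inner products combine to \(\ip{g^n-u^n}{p^n}=-\ip{e^n}{p^n}\), and
\((1-\sigma)/32-\eta\geq1/50\). For \(n\geq1\) we conclude that
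\begin{equation}
\begin{aligned}
 \Hcal^n\leq{}&(1-\sigma)\Hcal^{n-1}-\frac{\sigma\nu}8\norm{x^n}^2
 -\frac1{50}\norm{\Delta h^n}^2+\norm{r^n}^2+4\norm{r^{n-1}}^2\\
 &+\norm{e^n}\bigl(\norm{x^n}+\norm{x^{n-1}}\bigr)+\frac1{16}\norm{\Delta e^n}^2.
\end{aligned}
\label{eq:energy}
\end{equation}

\subsection{Absorbing the projection errors}

Fix \(N\) and write \([b]^2=\sum_{n=0}^N(1-\sigma)^{-n}\norm{b^n}^2\). Delaying a
sequence by at most three steps multiplies this norm by at most
\((80/79)^{3/2}<1.02\). Note that \(r^{-1}=r^0=0\) and \(\Delta h^0=0\).

For \(n\geq1\), the definition of \(v^n\) and equation \eqref{eq:update} for
\(\xi^n\) contain the same multiplier \(\lambda^n\). Subtracting them gives
\[
 v^n=(2+\beta)\xi^n-(1+2\beta)\xi^{n-1}+\beta\xi^{n-2}
 -\eta\bigl((1+\beta)\Delta h^n-\beta\Delta h^{n-1}\bigr).
\]
The constant force \(h^*\) has disappeared. Applying
Proposition~\ref{prop:projection} to each block,
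\[
 10\norm{r^{n+1}}\leq3\norm{r^n}+3\norm{r^{n-1}}+\norm{r^{n-2}}
 +2\eta\norm{\Delta h^n}+\eta\norm{\Delta h^{n-1}}.
\]
Also \(v^0=-\eta h^0\), so \(10\norm{r^1}\leq\eta\norm{h^0}\). It follows that
\([r]\leq0.102\,(7[r]+3\eta[\Delta h]+\eta\norm{h^0})\), and hence
\begin{equation}
 [r]\leq\tfrac1{50}\bigl([\Delta h]+\norm{h^0}\bigr).
 \label{eq:r}
\end{equation}

Multiply \eqref{eq:energy} by \((1-\sigma)^{-n}\) and sum over \(1\leq n\leq N\).
Since \(\Hcal^N\geq-2\norm{r^N}^2\) by \eqref{eq:phi0},
\[
 \frac{\sigma\nu}8[x]^2+\frac1{50}[\Delta h]^2
 \leq\Hcal^0+\norm{x^0}^2+8[r]^2+3[e][x]+[e]^2.
\]
By \eqref{eq:e}, the last two terms total at most \(16K^{-1/2}([x]^2+[r]^2)\).
We have \(\sigma\nu=1/(160\kappa^{3/2})\) and \(\kappa^8\geq4^8>40960\), so
\(16K^{-1/2}\leq\sigma\nu/16\leq1\). Moreover, \eqref{eq:r} gives
\(9[r]^2\leq[\Delta h]^2/100+\norm{h^0}^2\). Therefore
\begin{equation}
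 \frac{\sigma\nu}{16}[x]^2+\frac1{100}[\Delta h]^2
 \leq\Hcal^0+\norm{x^0}^2+\norm{h^0}^2.
 \label{eq:closed}
\end{equation}

It remains to bound the initial terms. By \eqref{eq:split},
\(\norm{x^0}^2\leq a_1R^2\). By \eqref{eq:layers}, \(\norm{h_k^0}\leq8R/3\), so
\(\norm{h^0}^2\leq10a_1R^2\). Finally, \(\phi^0\leq2\norm{x^0}^2\) and
\(z^1=\sigma(x^0-\eta u^0)\), so \(\Hcal^0\leq3a_1R^2\). The right side of
\eqref{eq:closed} is thus at most \(14a_1R^2\). With \eqref{eq:r},
\[
 [x]^2\leq35840\,\kappa^{3/2}a_1R^2,\qquad [r]^2\leq2a_1R^2.
\]
Keeping only the terms with \(n=N\), and using \eqref{eq:output} and
\eqref{eq:a}, proves \eqref{eq:rate}.\qed

\section{Proof of the lower bound for component gradients}
\label{app:lower}

\subsection{The instance}

By scaling, assume \(L=1\) and \(\mu=1/\kappa\). We take \(\kappa_0=10^9\) and set
\begin{gather*}
 s=\Bigl\lceil\tfrac14\sqrt{\min\{\kappa,W\}}\Bigr\rceil,\qquad
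 \tau=\frac{10}{\sqrt\kappa},\qquad \gamma=\tau^{-1/2},\\
 n=\Bigl\lfloor\frac{\log\kappa}{16\tau}\Bigr\rfloor,\qquad
 n'=\Bigl\lfloor\frac{\log(R/\eps)}{16\tau}\Bigr\rfloor.
\end{gather*}
Then \(6s^2\leq\kappa\), \(s^2\leq W\), and \(n'\geq n\geq1\).

Let \(i_0=1\). If \(W<\kappa\), put \(q=1\) and \(i_1=m\). Otherwise let \(i_k\) be the
first index with \(w_{i_k}\leq w_{i_{k-1}}/\kappa\), continuing for
\(k=1,\dots,q\) until no such index remains. In both cases,
\begin{equation}
 w_{i_{k-1}}\geq s^2w_{i_k},\qquad \Lambda\leq(2q+1)\log\kappa.
 \label{eq:stages}
\end{equation}
Indeed, the gaps between consecutive selected indices contribute at most
\(2\log\kappa\), and those after \(i_q\) contribute at most \(\log\kappa\).

The coordinates are the nodes of a path, divided into \(q\) consecutive
\emph{stages}. The last stage has \(2n'\) \emph{cells} and the others have \(n\).
A cell consists of \(s+1\) consecutive nodes and the \(s\) inner edges between
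them. Its two end nodes have mass \(s\) and the others have mass one, so its
total mass lies in \([2s,3s]\). For node \(t\), with mass \(M_t\) and coordinate
\(x_t\), write \(u_t=x_t/\sqrt{M_t}\). Each cell is joined to the preceding node
by a \emph{link}. The first cell is linked to a constant \(u_0>0\).

Stage \(k\) contributes the following terms.
\begin{itemize}
\item Each inner edge adds \(\frac1{16}(u_t-u_{t-1})^2\) to \(E_{i_{k-1}}\).
\item Each node adds \(\frac\mu2x_t^2\) to \(E_{i_k}\).
\item The link into each cell adds \(\frac s{16}(u_t-u_{t-1})^2\) to \(E_{i_k}\).
For the first cell of a stage \(k\geq2\), this is replaced by the transformer
term \(\frac s{16}(u_t/\gamma-u_{t-1})^2\).
\end{itemize}
The other components are zero. These quadratics have the form required by
Proposition~\ref{prop:hiding}. We embed them with \(\zeta_{i_q}=\mu\) and all
other \(\zeta_i=0\).

We check \eqref{eq:prefix}. Inner edges have conductance \(1/8\) and links have
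conductance \(s/8\), so the total at each node is at most a quarter of its mass.
The inequality \((a-b)^2\leq2a^2+2b^2\) and \(\gamma\geq1\) give
\(\nabla^2G_j\preceq(\frac12+\mu)I\preceq I\).

For \(i_k\leq j<i_{k+1}\), the Hessian of \(G_j\) is block diagonal. It is at least
\(\mu I\) on stages \(1,\dots,k\), consists of separate cells on stage \(k+1\), and
vanishes elsewhere. The kernel of a cell consists of constant \(u\). If \(x\) is
orthogonal to this kernel, then \(u\) has mass-weighted mean zero on the cell,
and
\[
 \sum_tM_tu_t^2\leq\frac{3s}4(\max u-\min u)^2
 \leq6s^2\cdot\frac18\sum_t(u_t-u_{t-1})^2.
\]
The nonzero eigenvalues of a cell are therefore at least \(1/(6s^2)\geq\mu\). For
\(j\geq i_q\), the whole Hessian is at least \(\mu I\). Thus
Assumption~\ref{ass} holds.

\subsection{The minimizer}

Substitute \(u_t=\gamma^kv_t\) on stage \(k\), and \(u_0=\gamma v_0\). The weighted
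objective becomes
\[
 F=\frac12\sum_tc_t(v_t-v_{t-1})^2+\frac12\sum_tg_tv_t^2
\]
with positive coefficients. Let \(b_k=w_{i_k}\gamma^{2k}s/8\). Since
\(\gamma^2\leq\kappa\), the sequence \(b_k\) is nonincreasing. On stage \(k\), an
ordinary link has \(c_t=b_k\) and a transformer has \(c_t=\tau b_k\). Each cell of
that stage satisfies
\[
 \sum_{\text{inner edges}}\frac1{c_t}\leq\frac1{b_k},\qquad
 \sum_{\text{nodes}}g_t\leq24\mu b_k,
\]
where the first inequality uses \eqref{eq:stages}. Eliminating nodes from the
right shows that the minimizer obeys
\begin{equation}
 v_t=\frac{v_{t-1}}{1+Y_t/c_t},\qquad
 Y_t=g_t+\Bigl(\frac1{c_{t+1}}+\frac1{Y_{t+1}}\Bigr)^{-1},
 \label{eq:ladder}
\end{equation}
with \(Y_t=g_t\) at the last node. In particular, \(u\) is positive and decreases
within each stage.

We claim that \(Y_t\leq\tau b_k\) on stage \(k\). Argue backward over the cells. The
link leaving a cell of stage \(k\), if there is one, has conductance at most
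\(b_k\) and leads to a node with \(Y\leq\tau b_k\). Since \(Y_t\leq g_t+Y_{t+1}\)
inside the cell, each of its nodes satisfies
\[
 Y_t\leq24\mu b_k+\frac{\tau b_k}{1+\tau}\leq\tau b_k.
\]
The last step holds because \(\tau^2/(1+\tau)\geq50\mu\).

By \eqref{eq:ladder}, crossing a cell or an ordinary link multiplies \(v\) by at
least \(e^{-\tau}\). Crossing a transformer multiplies \(v\) by at least \(1/2\),
and hence \(u\) by at least \(\gamma/2\). Let \(\alpha_k\) be the value of \(u\) at the
first node of stage \(k\). Then
\[
 \alpha_{k+1}\geq\frac\gamma2e^{-2\tau n}\alpha_k
 \geq\frac{\kappa^{1/8}}{2\sqrt{10}}\,\alpha_k\geq2\alpha_k.
\]
Consequently, the minimizer \(x_*\) and its restriction \(x_{\rm tail}\) to the last
\(n'\) cells satisfy
\[
 \norm{x_*}^2\leq3s\Bigl(2n'+\frac n3\Bigr)\alpha_q^2\leq7sn'\alpha_q^2,\qquad
 \norm{x_{\rm tail}}^2\geq2sn'e^{-8\tau n'}\alpha_q^2.
\]
Choose \(u_0\) so that \(\norm{x_*}=R\). Only the first link has a nonzero gradient
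at the origin. Its norm is \(\sqrt s\,u_0/8\leq\sqrt s\,\alpha_1\leq R\), because
\(u_0\leq(1+\tau)\alpha_1\). Hence \eqref{eq:R} holds, and
\[
 \norm{x_{\rm tail}}\geq\tfrac12Re^{-4\tau n'}
 \geq\tfrac12R(\eps/R)^{1/4}>\eps.
\]

By Proposition~\ref{prop:hiding}, the number of rounds must exceed the number
of nodes before the tail. That number is
\[
 (s+1)\bigl((q-1)n+n'\bigr)
 \geq\frac{s\sqrt\kappa}{320}\bigl((q-1)\log\kappa+\log(R/\eps)\bigr).
\]
Finally, \eqref{eq:stages} and \(R/\eps\geq\kappa\) give
\[
 \Lambda+\log(R/\eps)\leq4\bigl((q-1)\log\kappa+\log(R/\eps)\bigr).
\]
This proves Theorem~\ref{thm:lower} with \(c=1/5120\).\qed

\end{document}
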